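# A Converse to the Parametrized Maximum Principle for Directionally Differentiable Inclusions with Smooth Affine Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundary trajectory of a nonconvex Lipschitz differential inclusion satisfies the nonsmooth maximum principle for every Lipschitz parametrization of the convexified inclusion. We determine which trajectories pass all of these tests. Suppose that the inclusion is uniformly bounded and Lipschitz and that the endpoint map is $C^1$. Suppose also that, along the trajectory, the convexified velocity set is directionally differentiable in the state, has a $C^1$ affine hull, and has relative inradius bounded away from zero. Then the trajectory passes all the tests exactly when the convexified system is not controllable along it at a linear rate in $W^{1,1}$. Under these assumptions the tests imply the Euler–Lagrange and Hamiltonian inclusions for the convexified system. One explicit sequence of parametrizations suffices, as does any $C^1$ parametrization. In general, no finite family does.

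## 1 Introduction

Let $S_F$ be the set of absolutely continuous solutions of
$$\dot x(t)\in F(t,x(t))\quad\text{a.e. in }[0,1],\qquad x(0)=x_0,$$
where $F$ is Lipschitz in $x$ and need not be convex-valued. The problem $\mathcal P$ is to minimize $g_0(x(1))$ over $x\in S_F$ subject to $g_1(x(1))=0$. Put $g=(g_0,g_1)$ and $G=\operatorname{co}F$.

Zhu [18] proved that a solution of $\mathcal P$ is a *$g$-extremal(L)*: it satisfies the nonsmooth maximum principle for every Lipschitz parametrization of $G$ and every control that generates it. This continues work of Kaskosz and Łojasiewicz [8] and Warga [16], and Tuan [13] obtained a related result independently. The condition is an infinite family of tests, and Example 5.1 of [18] shows that the outcome depends on the parametrization. We ask the converse question: *how much can the maximum principle detect when the parametrization may be chosen freely, and is there a best choice?*

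The principle uses Clarke's Jacobian, which discards much first-order information, so one might expect many spurious extremals. We show that free choice of the parametrization recovers this information. Assume that $g$ is $C^1$, that $F$ is uniformly bounded and Lipschitz, and that $G$ is directionally differentiable along the trajectory, with a $C^1$ affine hull and a lower bound on its relative inradius. Then:

- The trajectory is an extremal(L) if and only if the convexified system is not controllable along it at a linear rate in $W^{1,1}$ (Theorem 3.1).
- Every extremal(L) satisfies the Euler–Lagrange and Hamiltonian inclusions for $G$. The converse fails.
- A $C^1$ parametrization, when one exists, is a best one. An explicit sequence of Lipschitz parametrizations always suffices, but no finite family suffices for all $g$ in Example 5.1 below.

Łojasiewicz [10] and Warga and Zhu [17] studied the invariance of extremals under changes of $C^1$ parametrization. Kaskosz and Łojasiewicz [9] compared two classes of Lagrange-type extremals with the Hamiltonian ones. Ioffe [7] derived the maximum principle for control systems from the Euler–Weierstrass condition; our Corollary 3.1.1 goes in the opposite direction. For Hamiltonian conditions without convexity, see [4, 15]. Necessary conditions and controllability criteria based on convex approximations of the graph of the inclusion appear in [5, 1] and, recently, in [2]. The variational inclusion used here need not have a convex graph. We know of no earlier converse to the theorem of [18].

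The proof has two main ideas. First, controllability of the variational inclusion is witnessed by a *single* variation whose velocity lies in the relative interior of the admissible set. Second, any such variation can be built into a selection of $G$, using the distance to a ray, so that *every* matrix in the Clarke Jacobian respects it. No adjoint arc can then exist.

Section 2 contains definitions and the results we quote. Section 3 gives the main theorem and its consequences, and Section 4 constructs the parametrizations. Section 5 shows that directional differentiability and smoothness of the affine hull cannot be omitted. Section 6 removes the assumptions on the affine hull and inradius for inequality constraints, at the cost of one more state variable.

## 2 Preliminaries

We write $B$ for the closed unit ball of a Euclidean space, $d_H$ for the Hausdorff distance, and $K^\circ=\{l:\langle l,\kappa\rangle\le0\ \forall\kappa\in K\}$. The symbol $\partial$ applied to a Lipschitz map denotes Clarke's generalized Jacobian [3]. Measurable choices are made by the standard selection theorems [1, Ch. 8].

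### 2.1 Multifunctions and Parametrizations

Throughout, $F$ is defined on $[0,1]\times\mathbb R^n$, and there are constants $k,m>0$ such that:

**(H1)** $F$ has nonempty compact values in $\mathbb R^n$ and is measurable in $t$;

**(H2)** $d_H(F(t,x),F(t,x'))\le k|x-x'|$;

**(H3)** $F(t,x)\subset mB$.

Then $G=\operatorname{co}F$ has the same properties. Let $H(t,x,p)=\max_{v\in G(t,x)}\langle p,v\rangle$.

A *Lipschitz parametrization* of $G$ is a pair $(f,U)$ with $U$ a compact metric space and $f(t,x,U)=G(t,x)$. Here $f$ is measurable in $t$, continuous in $(x,u)$, and $\gamma(t)$-Lipschitz in $x$ for an integrable function $\gamma$, called its *rank*. It is $C^1$ if $f_x(t,\cdot,\cdot)$ also exists and is continuous.

For a nonempty compact convex set $C\subset\mathbb R^n$, let $R(C,v)$ be the Steiner point of $C\cap(v+2\operatorname{dist}(v,C)B)$. By [1, Section 9.4],
$$R(C,v)\in C,\qquad |R(C,v)-v|\le2\operatorname{dist}(v,C),\tag{1}$$
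and $R$ is $5n$-Lipschitz for the distance $d_H(C,C')+|v-v'|$. The Steiner point of a centrally symmetric set is its center.

### 2.2 Differential Inclusions

We use two approximation theorems.

**Theorem 2.1** (Filippov; see [1, Theorem 10.4.1]). *Let $\Phi(t,y)$ be nonempty and closed, measurable in $t$ and $k$-Lipschitz in $y$. Let $y$ be absolutely continuous, and suppose $\delta(t)=\operatorname{dist}(\dot y(t),\Phi(t,y(t)))$ is integrable. Then $\dot y'\in\Phi(t,y')$, $y'(0)=y(0)$, has a solution with*
$$\|y'-y\|_\infty\le e^k\|\delta\|_1,\qquad|\dot y'-\dot y|\le ke^k\|\delta\|_1+\delta\quad\text{a.e.}$$

**Theorem 2.2** (Fryszkowski and Rzeżuchowski [6]). *Let $\eta\mapsto z_\eta\in S_G$ be continuous from a compact metric space into $W^{1,1}$. For each $\epsilon>0$ there is a map $\eta\mapsto x_\eta\in S_F$, continuous in the supremum norm, with $\|x_\eta-z_\eta\|_\infty\le\epsilon$ for all $\eta$.*

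### 2.3 Derivatives along a Trajectory

Fix $\bar x\in S_G$ and put $\bar v=\dot{\bar x}$. Let $\Pi(t,x,\cdot)$ be the orthogonal projection onto the affine hull of $G(t,x)$. Our two further assumptions concern only this trajectory.

**(H4)** For almost every $t$ and every $v$, the map $\Pi(t,\cdot,v)$ is $C^1$ near $\bar x(t)$. There is $\rho>0$ such that, for almost every $t$, the set $G(t,\bar x(t))$ contains a ball of radius $\rho$ of its affine hull.

**(H5)** For almost every $t$ and all $y,w\in\mathbb R^n$, the quotient
$$\Delta_t^s(y,w)=s^{-1}\operatorname{dist}\big(\bar v(t)+sw,\ G(t,\bar x(t)+sy)\big)$$
has a limit $\Delta_t(y,w)$ as $s\downarrow0$.

Assumption (H4) holds if $G$ is continuous and its values have interior points. More generally, it holds if $G=f_0+f_1W$, where $f_0,f_1$ are continuous and $C^1$ in $x$, the matrix $f_1(t,x)$ is injective, and $W(t,x)$ is a continuous compact convex set with interior points. Assumption (H5) holds if $G(t,\cdot)$ is semialgebraic or has a locally convex graph. It also holds if $G$ has a $C^1$ parametrization, as the proof of Corollary 3.1.2 shows.

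The functions $\Delta_t^s$ are $k$-Lipschitz in $y$ and $1$-Lipschitz in $w$, so the convergence in (H5) is uniform on bounded sets. By [12, Corollary 4.7], (H5) says that the Kuratowski limit
$$D_t(y)=\lim_{s\downarrow0}s^{-1}\big(G(t,\bar x(t)+sy)-\bar v(t)\big)$$
exists, and then $\Delta_t(y,w)=\operatorname{dist}(w,D_t(y))$. The graph of $D_t$ is the tangent cone to the graph of $G(t,\cdot)$ at $(\bar x(t),\bar v(t))$.

Let $T_t$ and $N_t=T_t^\circ$ be the tangent and normal cones to $G(t,\bar x(t))$ at $\bar v(t)$. Let $E_t$ be the span of $T_t$, let $P_t$ be the orthogonal projection onto $E_t$, and put
$$B_t=B\cap E_t,\qquad A_t=\Pi_x(t,\bar x(t),\bar v(t)).$$
We often suppress $t$ in pointwise arguments.

**Lemma 2.1.** *Assume (H5). The following hold for almost every $t$, where (ii) and (iii) also use (H4).*

(i) *$D_t$ is positively homogeneous and $k$-Lipschitz, with nonempty closed convex values. Moreover, $D_t(0)=T_t$ and $D_t(y)+T_t\subset D_t(y)$.*

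(ii) *$(I-P_t)w=A_ty$ whenever $w\in D_t(y)$. Hence $\|A_t\|\le k$ and $P_tA_t=0$. The set $D_t^0(y):=D_t(y)-A_ty=P_tD_t(y)$ lies in $E_t$ and satisfies*
$$D_t^0(y)\subset D_t^0(y')+k|y-y'|B_t,\qquad D_t^0(y)+T_t\subset D_t^0(y).\tag{2}$$

(iii) *There is a measurable $a(t)\in E_t$ with $|a(t)|\le2m$ and $a(t)+\rho B_t\subset T_t$. Consequently,*
$$\langle p,a(t)\rangle\le-\rho|P_tp|\qquad(p\in N_t).\tag{3}$$

**Proof.** In (i), only the last inclusion does not pass directly to the limit. Let $w\in D(y)$, $v\in G(\bar x)$ and $\lambda\ge0$. Choose $v_s,v_s'\in G(\bar x+sy)$ with $v_s=\bar v+sw+o(s)$ and $v_s'=v+O(s)$. For small $s$, the point
$$(1-\lambda s)v_s+\lambda sv_s'=\bar v+s\big(w+\lambda(v-\bar v)\big)+o(s)$$
belongs to $G(\bar x+sy)$. Since $D(y)$ is closed, it contains $w+T$.

For (ii), differentiate $v_s=\Pi(\bar x+sy,v_s)$ at $s=0$ to get $w=Ay+Pw$. The remaining assertions follow from (i).

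For (iii), take $a=c-\bar v$, where $c$ is the center of a ball given by (H4). □

A *variation* is an absolutely continuous $y$ with $y(0)=0$ and $\dot y\in D_t(y)$ a.e. It is *interior*, with *margin* $\mu>0$, if
$$\dot y(t)+\mu B_t\subset D_t(y(t))\quad\text{a.e.}$$

### 2.4 Extremality

Let $g:\mathbb R^n\to\mathbb R^d$ be $C^1$, put $\Gamma=g'(\bar x(1))$, and let $K\subset\mathbb R^d$ be a closed convex cone.

A *selection along $\bar x$* is a map $r(t,x)\in G(t,x)$ that is measurable in $t$, Lipschitz in $x$ with integrable rank, and satisfies $r(t,\bar x(t))=\bar v(t)$ a.e. A *multiplier* for $r$ consists of $l\in K^\circ\setminus\{0\}$ and an absolutely continuous $p$ such that, for some measurable $M(t)\in\partial_xr(t,\bar x(t))$,
$$p(1)=\Gamma^\top l,\qquad-\dot p=M^\top p,\qquad\langle p,\bar v\rangle=H(t,\bar x,p)\quad\text{a.e.}$$
The last condition says that $p(t)\in N_t$. The arc $p$ is automatically nontrivial if $\Gamma$ is onto.

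A measurable control $u$ *generates* $\bar x$ if $f(t,\bar x(t),u(t))=\bar v(t)$ a.e. It is *extremal* if the selection $f(t,x,u(t))$ has a multiplier.

**Definition 2.1.** The trajectory $\bar x$ is a *$(g,K)$-extremal(L)* if, for every Lipschitz parametrization of $G$, every control generating $\bar x$ is extremal.

The choice $K=\{0\}$ gives the notion in [18] for smooth $g$. The choice $K=\mathbb R_+\times\{0\}$ adds the usual sign condition for $\mathcal P$. Any selection can be adjoined to a parametrization as an isolated point of $U$. Thus $\bar x$ is an extremal(L) exactly when every selection along $\bar x$ has a multiplier.

Under (H4) and (H5), let $Z$ be the subspace of all vectors $\Gamma\zeta(1)$, where
$$\dot\zeta=A_t\zeta+u,\qquad\zeta(0)=0,\qquad u\in L^\infty,\quad u(t)\in E_t.\tag{4}$$
Allowing $u\in L^1$ gives the same subspace, since $Z$ is closed.

**Lemma 2.2.** *Suppose that $Z+K=\mathbb R^d$, and let $y$ be a variation with $\Gamma y(1)\in-K$. Let $r$ be a selection along $\bar x$ such that, for some $c>0$ and almost every $t$,*
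$$(I-P_t)M=A_t,\qquad\langle p,\dot y(t)-My(t)\rangle\le-c|P_tp|\tag{5}$$
*for all $M\in\partial_xr(t,\bar x(t))$ and $p\in N_t$. Then $r$ has no multiplier.*

**Proof.** A multiplier would satisfy
$$0\le\langle l,\Gamma y(1)\rangle=\int_0^1\langle p,\dot y-My\rangle\,dt\le-c\int_0^1|P_tp|\,dt.$$
So $P_tp=0$ a.e., and hence $-\dot p=A_t^\top p$. For solutions of (4) this gives $\langle l,\Gamma\zeta(1)\rangle=\int\langle p,u\rangle=0$. Therefore $l\in(Z+K)^\circ=\{0\}$, a contradiction. □

## 3 Main Results

Section 4 defines Lipschitz parametrizations $(f_j,U)$, $j\ge1$, of $G$ with a common finite-dimensional control set. They do not depend on $\bar x$, $g$ or $K$.

**Theorem 3.1.** *Let $\bar x\in S_G$, let $g$ be $C^1$, and assume (H1)–(H5). The following are equivalent.*

(a) *$\bar x$ is not a $(g,K)$-extremal(L).*

(b) *There are $C,\epsilon>0$ such that, whenever $0<|\eta|\le\epsilon$, some $z\in S_G$ satisfies*
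$$g(z(1))\in g(\bar x(1))+\eta-K\tag{6}$$
*and $\|\dot z-\dot{\bar x}\|_1\le C|\eta|$.*

(c) *$\{\Gamma y(1):y\text{ is a variation}\}+K=\mathbb R^d$.*

(d) *$Z+K=\mathbb R^d$, and some interior variation satisfies $\Gamma y(1)\in-K$.*

(e) *For some $j$, some control of $(f_j,U)$ that generates $\bar x$ is not extremal.*

*When these hold, $z$ in (b) can be taken to be a uniform limit of elements of $S_F$, each satisfying (6).*

**Remark.** The implication (a)⇒(b), together with the last assertion, is Zhu's theorem with a rate under our assumptions. The main new assertion is that (b), (c) or (d) implies (a) and (e). Condition (d) is an analogue of the Mangasarian–Fromovitz condition.

We draw two consequences before proving the theorem. In the first, $N$ and $\partial H$ denote the limiting normal cone and the limiting subdifferential in $(x,p)$.

**Corollary 3.1.1.** *Under the assumptions of Theorem 3.1, let $\bar x$ be a $(g,K)$-extremal(L). Then there are $l\in K^\circ\setminus\{0\}$ and an absolutely continuous $p$ with $p(1)=\Gamma^\top l$ such that, almost everywhere, $p(t)\in N_t$ and*
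$$\dot p\in\operatorname{co}\{q:(q,p)\in N_{\operatorname{gph}G(t,\cdot)}(\bar x,\bar v)\},\tag{7}$$
$$-\dot p\in\operatorname{co}\{q:(q,\bar v)\in\partial H(t,\bar x,p)\}.\tag{8}$$

**Proof.** For bounded, Lipschitz, convex-valued multifunctions, (7) implies (8) by dualization [11, 7]. Also, $N_{\operatorname{gph}D_t}(0,0)\subset N_{\operatorname{gph}G(t,\cdot)}(\bar x,\bar v)$ by [12, Proposition 6.27]. It therefore suffices to prove (7) with the smaller cone. We know that (d) fails.

Suppose first that $Z+K\ne\mathbb R^d$. Take a nonzero $l\in(Z+K)^\circ$ and solve $-\dot p=A_t^\top p$, $p(1)=\Gamma^\top l$. Since $l\perp Z$, we have $P_tp=0$ a.e. By Lemma 2.1(ii), $(\dot p,p)$ is orthogonal to $\operatorname{gph}D_t$, which gives (7).

Suppose next that $Z+K=\mathbb R^d$. Consider minimizing $-\delta(1)$ subject to
$$\dot y\in D_t(y)+\delta a(t),\qquad\dot\delta=0,\qquad y(0)=0,\qquad\Gamma y(1)\in-K.$$
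A feasible pair with $\delta>0$ would give an interior variation with margin $\delta\rho$. Hence $(0,0)$ is optimal.

Apply the Euler–Lagrange theorem for closed-valued Lipschitz inclusions [14, Theorem 7.4.1]. It gives a nonzero triple $(p,p_0,\lambda)$ with $p(t)\in N_t$ and
$$\dot p\in\operatorname{co}\{q:(q,p)\in N_{\operatorname{gph}D_t}(0,0)\},\qquad\dot p_0=-\langle p,a\rangle,\qquad p_0(0)=0,\quad p_0(1)=\lambda.$$
Moreover, $-p(1)$ is normal to $\Gamma^{-1}(-K)$ at $0$. Because $\Gamma\mathbb R^n+K=\mathbb R^d$, this means $p(1)=\Gamma^\top l$ with $l\in K^\circ$. If $l=0$, then $|\dot p|\le k|p|$ forces $p=0$, and so $p_0=0$ and $\lambda=0$. Thus $l\ne0$. □

**Corollary 3.1.2.** *Assume (H1)–(H3), and let $g$ be $C^1$. Suppose that $G$ has a $C^1$ parametrization $(f,U)$, that $\dim G(t,\cdot)$ is constant near $\bar x(t)$ for almost every $t$, and that the inradius bound in (H4) holds. Then (H4) and (H5) hold. Moreover, $\bar x$ is a $(g,K)$-extremal(L) if and only if every control of this one parametrization that generates $\bar x$ is extremal.*

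**Proof.** Fix $t$ and choose points of $U$ whose values at $\bar x$ form an affine basis of the affine hull of $G(\bar x)$. By constancy of the dimension, they also give such a basis at nearby points. Hence $\Pi$ is $C^1$.

Put $U_t=\{u:f(t,\bar x,u)=\bar v\}$. We claim that
$$D_t(y)=\bigcup_{u\in U_t}\big(f_x(t,\bar x,u)y+T_t\big).\tag{9}$$
The right side is contained in the lower Kuratowski limit, by the argument of Lemma 2.1(i). Conversely, suppose $\bar v+s_iw_i=f(\bar x+s_iy,u_i)$ with $s_i\downarrow0$ and $w_i\to w$. Along a subsequence $u_i\to u\in U_t$, and
$$w_i-f_x(\bar x,u)y=s_i^{-1}\big(f(\bar x,u_i)-\bar v\big)+o(1).$$
The limit belongs to $T_t$. This proves (9) and (H5).

Suppose that $\bar x$ is not an extremal(L), and take $y$ from (d). For some $\delta>0$ we have $\dot y-\delta a\in D_t(y)$ a.e. By (9), there is a measurable $u(t)\in U_t$ with
$$\dot y-\delta a-f_x(t,\bar x,u(t))y\in T_t.$$
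Lemma 2.1(ii), (9) and (3) now give (5), with $c=\delta\rho$. By Lemma 2.2, $u$ is not extremal. The opposite implication follows from the definition. □

The proof of Theorem 3.1 begins with a proposition that does not need (H4). It uses a classical device of nonlinear controllability, a fixed point over a family of linear systems.

**Proposition 3.1.** *Assume (H1)–(H3) and (H5). Let $r$ be a selection along $\bar x$, of rank $\gamma$, that has no multiplier. For every $\eta\in\mathbb R^d$ there is a variation $y$ with $\eta\in\Gamma y(1)+K$ and*
$$\dot y=w+\tau,\qquad w(t)\in D_t(y(t)),\qquad|w(t)|\le\gamma(t)|y(t)|,\qquad\tau(t)\in T_t.\tag{10}$$

**Proof.** Let $\mathcal M$ be the set of measurable selections of $\partial_xr(t,\bar x(t))$. It is nonempty, convex, and compact and metrizable in the weak topology of $L^1$. Let $\mathcal T$ be the cone of bounded measurable selections of $T_t$. Denote by $y_{M,\tau}$ the solution of $\dot y=My+\tau$, $y(0)=0$. By the Arzelà–Ascoli theorem and uniqueness, $y_{M,\tau}$ depends continuously, in the supremum norm, on $M\in\mathcal M$ and $\tau\in L^1$.

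For fixed $M$, the convex cone $\{\Gamma y_{M,\tau}(1)+\kappa:\tau\in\mathcal T,\ \kappa\in K\}$ equals $\mathbb R^d$. Otherwise its polar contains some $l\ne0$. Then $l\in K^\circ$, and the corresponding adjoint arc satisfies $\int\langle p,\tau\rangle\le0$ for all $\tau\in\mathcal T$. Thus $p(t)\in N_t$ a.e., and $(l,p)$ is a multiplier.

Consequently, finitely many pairs $(\tau,\kappa)$ have images whose convex hull contains $\eta$ in its interior. The same pairs work in a neighborhood of $M$. By compactness there is one polytope $\Sigma\subset\mathcal T\times K$ such that
$$\Sigma_M=\{(\tau,\kappa)\in\Sigma:\Gamma y_{M,\tau}(1)+\kappa=\eta\}$$
is nonempty for every $M\in\mathcal M$.

For continuous $y$, put
$$\mathcal M_y=\{M\in\mathcal M:M(t)y(t)\in D_t(y(t))\text{ a.e.}\}.$$
This set is convex. It is nonempty because any cluster point of $s^{-1}(r(t,\bar x+sy)-\bar v)$ belongs to $D_t(y)$ and also, by the mean value theorem [3, Proposition 2.6.5], to $\partial_xr(t,\bar x)y$. The map $y\mapsto\mathcal M_y$ has closed graph. Indeed, $\int\Delta_t(y,My)\,dt$ is convex and norm continuous in $M$, hence weakly lower semicontinuous, and it is Lipschitz in $y$ uniformly on $\mathcal M$.

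The Kakutani–Fan–Glicksberg theorem gives a fixed point of
$$(M,\tau,\kappa)\mapsto\mathcal M_{y_{M,\tau}}\times\Sigma_M$$
on $\mathcal M\times\Sigma$. Take $y=y_{M,\tau}$ and $w=My$. Then (10) holds, and $y$ is a variation by Lemma 2.1(i). □

**Proof of Theorem 3.1.** We use an auxiliary condition:

(c′) *The set $\{\Gamma y(1):y\text{ is a Lipschitz variation}\}+K$ is dense in $\mathbb R^d$.*

Proposition 3.1 gives (a)⇒(c), and (e)⇒(a) is immediate. Theorem 4.1 shows that (d), with a Lipschitz variation, implies (e). The following steps complete the proof.

*Step 1: (c)⇒(c′).* We prove slightly more. If $y(0)=0$ and $\int\Delta_t(y,\dot y)\,dt<\epsilon$, then some Lipschitz variation lies within $e^k\epsilon$ of $y$ in the supremum norm.

Replace $\dot y$ by zero where $|\dot y|>J$, and integrate. The resulting Lipschitz arcs converge to $y$ in $W^{1,1}$ as $J\to\infty$. Their defects $\Delta_t$ are bounded for each $J$ and converge in $L^1$ to that of $y$. Apply Theorem 2.1 to $D_t$ for large $J$.

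*Step 2: (b)⇒(c′).* Fix $\eta\ne0$, take $z_s$ from (b) for the vector $s\eta$, and put $y_s=(z_s-\bar x)/s$. Both $\|\dot y_s\|_1$ and $\|y_s\|_\infty$ are at most $C'=C|\eta|$, and
$$\operatorname{dist}(\eta,\Gamma y_s(1)+K)\to0.$$
Since $\dot y_s\in T_t+k|y_s|B$, we have $\Delta_t(y_s,\dot y_s)\le2kC'$.

The set where $|\dot y_s|>J$ has measure at most $C'/J$. On its complement we use $\Delta_t^s(y_s,\dot y_s)=0$ and the locally uniform convergence in (H5). Dominated convergence gives
$$\limsup_{s\downarrow0}\int_0^1\Delta_t(y_s,\dot y_s)\,dt\le 2kC'^2/J.$$
Since $J$ is arbitrary, the integral tends to zero. Step 1 now gives (c′).

*Step 3: corrections.* Suppose that $Z+K=\mathbb R^d$. Represent each coordinate vector and its negative as an element of $Z+K$, and form nonnegative combinations. This gives solutions $(\zeta_\eta,u_\eta)$ of (4) and vectors $\kappa_\eta\in K$, all Lipschitz in $\eta$, with
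$$\Gamma\zeta_\eta(1)+\kappa_\eta=\eta,\qquad\|u_\eta\|_\infty+k\|\zeta_\eta\|_\infty\le C_0|\eta|.$$

If $y$ has margin $\mu>C_0|\eta|$, then $y+\zeta_\eta$ has margin $\mu-C_0|\eta|$. To see this, put $u=\dot y-A_ty$. By (2),
$$u+u_\eta+(\mu-C_0|\eta|)B_t+k|\zeta_\eta|B_t\subset D_t^0(y)\subset D_t^0(y+\zeta_\eta)+k|\zeta_\eta|B_t.$$
The last ball can be canceled from both ends because $D_t^0(y+\zeta_\eta)$ is closed and convex.

*Step 4: (c′) implies (d), with a Lipschitz variation.* By Lemma 2.1(ii), the convex cone $Z+K$ contains the dense set in (c′). Hence it equals $\mathbb R^d$.

Let $\hat y$ be the Lipschitz solution of
$$\dot{\hat y}=A_t\hat y+\beta a,\qquad\beta=\rho^{-1}(k|\hat y|+1),\qquad\hat y(0)=0.$$
For *every* variation $y$, the sum $y+\hat y$ has margin $1$. Indeed, with $u=\dot y-A_ty$, relation (2) and Lemma 2.1(iii) give
$$u+\beta a+B_t\subset D_t^0(y+\hat y)+\beta(a+\rho B_t)\subset D_t^0(y+\hat y).$$

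By (c′), choose a Lipschitz variation $y$ and $\kappa\in K$ such that
$$\eta=-\Gamma(y+\hat y)(1)-\kappa$$
satisfies $C_0|\eta|\le1/2$. By Step 3, $y+\hat y+\zeta_\eta$ is a Lipschitz variation with margin $1/2$. The image of its endpoint under $\Gamma$ is $-\kappa-\kappa_\eta\in-K$.

*Step 5: (d) implies (b) and the last assertion.* Scale $y$ so that its margin exceeds $2C_0$, and write $\Gamma y(1)=-\kappa^0$ with $\kappa^0\in K$. For $|\eta|\le2$, the arc $y_\eta=y+\zeta_\eta$ is a variation. Define $z_{s,\eta}\in S_G$ by
$$\dot z=R\big(G(t,z),\bar v+s\dot y_\eta\big),\qquad z(0)=x_0.$$
It depends continuously on $\eta$ in $W^{1,1}$. By (1),
$$|\dot z_{s,\eta}-\bar v-s\dot y_\eta|\le2s\Delta_t^s(y_\eta,\dot y_\eta)+2k|z_{s,\eta}-\bar x-sy_\eta|.$$
The integrals of $\Delta_t^s(y_\eta,\dot y_\eta)$ tend to zero by dominated convergence. They are equi-Lipschitz in $\eta$, so the convergence is uniform on $2B$. Gronwall's inequality yields
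$$z_{s,\eta}=\bar x+sy_\eta+o(s)\quad\text{in }W^{1,1},$$
uniformly in $\eta$. For all small $s$, therefore, the map
$$\Psi(\eta)=s^{-1}\big[g(z_{s,\eta}(1))-g(\bar x(1))\big]+\kappa^0+\kappa_\eta$$
is within $1/2$ of the identity on $2B$.

Given a small target $\eta^0\ne0$, take $s=|\eta^0|$. Theorem 2.2 gives continuous families $x^i_\eta\in S_F$ converging uniformly to $z_{s,\eta}$. Define $\Psi_i$ by using $x^i_\eta$ in place of $z_{s,\eta}$. For large $i$, it is within $1$ of the identity. Brouwer's theorem, applied to $\eta\mapsto\eta^0/s+\eta-\Psi_i(\eta)$ on $2B$, gives $\eta_i$ with $\Psi_i(\eta_i)=\eta^0/s$.

Thus $x^i_{\eta_i}$ satisfies (6) for the target $\eta^0$. A subsequence converges uniformly to some $z_{s,\eta}$. This limit also satisfies (6), and $\|\dot z_{s,\eta}-\bar v\|_1\le Cs$. □

## 4 A Complete Sequence of Parametrizations

For $|\nu|\le1$, put
$$\phi_\nu(h)=|h-\langle\nu,h\rangle^+\nu|.$$
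This function is $1$-Lipschitz in $h$. If $|\nu|=1$, it is the distance to the ray $\mathbb R_+\nu$, and it is nonincreasing in the direction $\nu$. Also, $\phi_0(h)=|h|$.

Let $U$ consist of all $(\xi,v,\nu,\alpha,Q)$ with
$$\xi\in x_0+mB,\qquad v\in mB,\qquad\nu,\alpha\in B,\qquad Q\in\mathbb R^{n\times n},\quad\|Q\|\le1.$$
Define
$$f_j(t,x;\xi,v,\nu,\alpha,Q)=R\big(G(t,x),\ v+jQ(x-\xi)+j\phi_\nu(x-\xi)\alpha\big).$$
Taking $Q=0$ and $\alpha=0$ recovers every point of $G(t,x)$. Hence $(f_j,U)$ is a Lipschitz parametrization of rank $5n(k+2j)$. The use of $R$ for this purpose is standard [1, Ch. 9]; what we add is the choice of its second argument.

**Theorem 4.1.** *Assume (H1)–(H5), and suppose that (d) holds with a Lipschitz variation. For every sufficiently large $j$, some control of $(f_j,U)$ generates $\bar x$ and is not extremal.*

**Proof.** Scale $y$ to have margin $1$, and put $u=\dot y-A_ty$. Thus $u$ is bounded and $u+B_t\subset D_t^0(y)$. Set
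$$\delta=\frac1{4m},\qquad\Lambda_0=\frac{k+1}{\rho},\qquad\theta=\frac1{2(k+2m\Lambda_0)},\qquad\Omega=\{t:|y(t)|\ge\theta\}.$$
On $\Omega$ let
$$\nu=y/|y|,\qquad b=(u-\delta a)/|y|,$$
and elsewhere let $\nu=b=0$. Finally, put $\Lambda=(k+1+|b|)/\rho$. These are bounded measurable functions of $t$.

For large $j$, the control
$$\big(\bar x,\ \bar v,\ \nu,\ \Lambda a/j,\ (A+b\nu^\top)/j\big)$$
takes values in $U$ and generates $\bar x$. Its selection is
$$r(t,\bar x+h)=R\big(G(t,\bar x+h),\bar v+w(h)\big),$$
where
$$w(h)=Ah+\psi(h),\qquad\psi(h)=\langle\nu,h\rangle b+\Lambda\phi_\nu(h)a.$$
Fix a $t$ outside the exceptional null sets. We verify (5) in three steps.

*Step 1: there is $\mu>0$ such that*
$$w(h)+\mu|h|B_t\subset D(h)\qquad\text{for all }h.\tag{11}$$
Put $\sigma=\langle\nu,h\rangle$ and $\phi=\phi_\nu(h)$.

If $\sigma\le0$, then $\phi=|h|$. Since $0\in D^0(h)+k|h|B_t$, we get
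$$\psi(h)+|h|B_t\subset D^0(h)+\Lambda|h|(a+\rho B_t)\subset D^0(h).$$

If $\sigma>0$, then $t\in\Omega$. Since $|\delta a|\le1/2$, we have $b+(2|y|)^{-1}B_t\subset D^0(\nu)$. Homogeneity and (2) give
$$\sigma b+\frac{\sigma}{2|y|}B_t\subset D^0(h)+k\phi B_t.$$
Adding $\Lambda\phi a+\phi B_t$ and using $\Lambda\rho\ge k+1$, we obtain
$$\psi(h)+\Big(\frac{\sigma}{2|y|}+\phi\Big)B_t\subset D^0(h).$$
Because $|h|\le\sigma+\phi$, this proves (11).

*Step 2: $\partial_xr(t,\bar x)=\partial w(0)$.* Put $q(h)=\Pi(\bar x+h,\bar v+w(h))$. The map $\Pi$ is affine in its last argument, with $C^1$ coefficients. Also $PA=0$ and $P\psi=\psi$. Hence the derivative of $q-\bar v-w$, where it exists, tends to zero as $h\to0$. It follows that
$$q(h)=\bar v+w(h)+o(|h|),\qquad\partial q(0)=\partial w(0).\tag{12}$$

We claim that, for small $h$, the set $G(\bar x+h)$ contains the ball of its affine hull with center $q(h)$ and radius $\mu|h|/2$. Otherwise, separation within the affine hull gives $h_i\to0$ and unit vectors $p_i$, parallel to that hull, such that
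$$\langle p_i,v-q(h_i)\rangle\le\tfrac12\mu|h_i|\qquad\text{for all }v\in G(\bar x+h_i).$$
Pass to a subsequence with $h_i/|h_i|\to\hat h$ and $p_i\to\hat p$. Continuity of $\Pi$ gives $\hat p\in E_t$. By (11), (H5) and (H2), there are $v_i\in G(\bar x+h_i)$ with
$$(v_i-\bar v)/|h_i|\to w(\hat h)+\mu\hat p.$$
Together with (12), this gives $\mu\le\mu/2$, a contradiction.

For small $h$, therefore, $q(h)$ is the point of $G(\bar x+h)$ nearest to $\bar v+w(h)$. Their distance $\ell$ is $o(|h|)$. By the claim, the intersection that defines $R$ is the full ball of the affine hull with center $q(h)$ and radius $\sqrt3\,\ell$. Its Steiner point is $q(h)$. Thus $r(t,\bar x+h)=q(h)$ near $h=0$, and (12) completes this step.

*Step 3: the inequality in (5).* By Step 2, every $M\in\partial_xr(t,\bar x)$ has the form
$$M=A+b\nu^\top+\Lambda a\chi^\top,\qquad|\chi|\le1,\quad\langle\chi,\nu\rangle\le0.$$
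In particular, $(I-P)M=A$. Let $p\in N_t$.

If $t\in\Omega$, both $\langle\chi,y\rangle$ and $\langle p,a\rangle$ are nonpositive. Hence (3) gives
$$\langle p,\dot y-My\rangle=\delta\langle p,a\rangle-\Lambda\langle\chi,y\rangle\langle p,a\rangle\le-\delta\rho|Pp|.$$

If $t\notin\Omega$, then $u+B_t\subset T_t+k\theta B_t$, so $\langle p,u\rangle\le(k\theta-1)|Pp|$. Here $\Lambda=\Lambda_0$, and therefore
$$\langle p,\dot y-My\rangle\le(k\theta-1+2m\Lambda_0\theta)|Pp|=-\tfrac12|Pp|.$$

Thus (5) holds with $c=\min(\delta\rho,1/2)$, and Lemma 2.2 shows that $r$ has no multiplier. □

## 5 Examples and Comments

In all examples $x_0=0$, $\bar x=0$ and $K=\{0\}$. The formulas for $F$ apply when $|x|\le1/2$. We extend them by composing with the nearest-point projection onto that ball.

The first example shows that the sequence in (e) cannot be replaced by finitely many parametrizations, however they are chosen.

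**Example 5.1 (no best parametrization).** In $\mathbb R^4$, let
$$F(x)=\{v\in[0,1]^3\times[-1,1]:v_1v_2\ge x_3^2,\ v_4\le x_3\}.$$
The values are convex and have interior points. The map is Lipschitz, as one sees by moving $v$ toward $(1,1,0,-1)$. Near the origin its graph coincides with a convex cone. So (H4) and (H5) hold, with
$$D(y)=\{w:w_1,w_2,w_3\ge0,\ w_1w_2\ge y_3^2,\ w_4\le y_3\}.$$
For $\lambda\ge2$, put
$$g_\lambda(x)=(2+2/\lambda)x_4-\lambda x_1-(x_2+x_3)/\lambda.$$

The variation determined by
$$y_3=\min(2t,1),\qquad\dot y_1=y_3/\lambda,\qquad\dot y_2=\lambda y_3,\qquad\dot y_4=y_3$$
has $g_\lambda(y(1))=1/(2\lambda)$. The variation $(t,0,0,0)$ gives a negative value. Thus (c) holds, and $\bar x$ is not a $g_\lambda$-extremal(L) for any $\lambda\ge 2$.

We claim that *every selection of rank $\gamma$ along $\bar x$ has a multiplier when $\lambda>21e^{\|\gamma\|_1}$.* Suppose that one has none. Proposition 3.1 gives a variation of the form (10) with $g_\lambda(y(1))>0$. Its first three components are nonnegative and nondecreasing. Put $I=\int_0^1y_3\,dt$. Since $\dot y_4\le y_3$ and $\lambda w_1+w_2/\lambda\ge2y_3$,
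$$0<g_\lambda(y(1))\le\lambda^{-1}\Big(2I-y_3(1)-\int_0^1\tau_2\,dt\Big).$$
Hence $I>0$, $y_3\le2I$ and $\int\tau_2\le2I$.

Positivity of $g_\lambda(y(1))$ also gives $y_4(1)>0$ and $y_1(1)\le3I/\lambda$. Since $\dot y_4\le y_3$, we obtain $|y_4|\le I$, and so $|y|\le5I+y_2$. By (10),
$$y_2(t)\le2I+\int_0^t\gamma\,(5I+y_2)\,ds.$$
Gronwall's inequality gives $y_2(1)\le7Ie^{\|\gamma\|_1}$. Finally, the Cauchy–Schwarz inequality gives
$$I^2\le\Big(\int_0^1\sqrt{w_1w_2}\,dt\Big)^2\le y_1(1)y_2(1)\le21e^{\|\gamma\|_1}I^2/\lambda.$$
This proves the claim.

Given finitely many Lipschitz parametrizations of $F$, every control that generates $\bar x$ in any of them is therefore extremal for large $\lambda$. Yet $\bar x$ is not an extremal(L).

In each of the next three examples, $\bar x$ is an extremal(L) although (b) holds. The first two satisfy all assumptions except the smoothness of $\Pi$. The third satisfies all except (H5).

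**Example 5.2 (a jump in dimension).** Let $n=2$, $g(x)=x$, and let $J$ be rotation through a right angle. Put
$$F(t,x)=\begin{cases}[-1,1]\times\{0\},&t<1/2,\\ \{\alpha Jx:|\alpha|\le2\pi\},&t\ge1/2.\end{cases}$$
Moving along the first axis and then rotating reaches any small $\eta$, with $\|\dot z\|_1\le(1+\pi)|\eta|$. So (b) holds.

For any selection, $p=(0,1)$ satisfies the adjoint and maximum conditions on $[0,1/2]$. Continue it by any adjoint equation of that selection. The maximum condition is automatic on $[1/2,1]$, and $l=p(1)\ne0$.

**Example 5.3 (a nonsmooth affine hull).** Let
$$F(x)=[-1,1]^2\times\{|x_1|-|x_2|\},\qquad g(x)=x_3.$$
Constant controls in the first or second coordinate give (b). Every selection has third component $|x_1|-|x_2|$. Its generalized Jacobian at $0$ therefore contains a matrix whose third row is zero. Thus $p=(0,0,1)$, $l=1$ is a multiplier.

**Example 5.4 (failure of directional differentiability).** Let $\varphi(s)=s\sin\log|s|$, with $\varphi(0)=0$, and put
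$$F(x)=[-1,1]\times[-2,\varphi(x_1)],\qquad g(x)=x_2.$$
For a selection $r$, we have $r_2(t,s,0)\le0$ at the zeros of $\varphi$, which accumulate at $0$ from both sides. The mean value theorem and convexity give an element $(0,\alpha(t))\in\partial_xr_2(t,0)$. Hence $p(t)=(0,\exp\int_t^1\alpha)$, $l=1$ is a multiplier.

To verify (b) for small $\eta>0$, choose $\sigma\in[2\eta,2e^{2\pi}\eta]$ with $\varphi(\sigma)=\sigma$. Use the velocity $(1,-x_1)$ until time $\sigma$. Afterward use $(0,\beta)$, where
$$\beta=\frac{\eta+\sigma^2/2}{1-\sigma}\le\sigma.$$
This reaches $x_2(1)=\eta$ with $\|\dot x\|_1=O(\eta)$. For $\eta<0$, use the velocity $(0,\eta)$.

We close this section with three comments.

First, the converse of Corollary 3.1.1 is false. Replace $\varphi(s)$ by $|s|$ in Example 5.4. Then (H1)–(H5) and (c) hold, so $\bar x$ is not an extremal(L). Nevertheless, $p=(0,1)$ satisfies (7) and (8). The same phenomenon, for a Hamiltonian condition, appears in [18, Example 5.1].

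Second, the $W^{1,1}$ norm in (b) cannot be replaced by the supremum norm. For
$$F(x)=\{(u_1,u_2,x_1u_2):|u_i|\le1\},\qquad g(x)=x_3,$$
all assumptions hold and every variation has $y_3=0$. So $\bar x$ is an extremal(L). But the controls $(\cos(t/s),\pm\sin(t/s))$ give $\|x\|_\infty=O(s)$ and $x_3(1)=\pm s/2+O(s^2)$.

Third, we have not determined how far the uniformity in $t$ of the constants $k$, $m$ and $\rho$ can be relaxed.

## 6 Extension

Suppose that $K$ has interior points, as it does for a cost with finitely many inequality constraints. An exact penalty then makes (H4) unnecessary. Choose $\kappa^*$ with $\kappa^*+e^k\|\Gamma\|B\subset K$. Introduce a scalar state $\omega$, with $\omega(0)=0$, and put
$$\tilde F(t,x,\omega)=\{(v,\beta):|v|\le m+1,\ \operatorname{dist}(v,G(t,x))\le\beta\le2m+2\},$$
$$\tilde g(x,\omega)=g(x)+\omega\kappa^*.$$

**Theorem 6.1.** *Assume (H1)–(H3) and (H5), let $g$ be $C^1$, and suppose that $\operatorname{int}K\ne\emptyset$. Then $(\bar x,0)$ is a $(\tilde g,K)$-extremal(L) for $\tilde F$ if and only if no variation of the original system satisfies $\Gamma y(1)\in-\operatorname{int}K$.*

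**Proof.** The multifunction $\tilde F$ is convex-valued and satisfies (H1)–(H3). Its values contain a fixed ball of $\mathbb R^{n+1}$, so it satisfies (H4). Near $(\bar v,0)$, its rescaled values are the epigraphs of $\Delta_t^s(y,\cdot)$. Hence it satisfies (H5), and its variations are the pairs $(y,\omega)$ starting at zero with
$$\dot\omega\ge\Delta_t(y,\dot y).$$

Since $K$ has interior points, condition (c) for this system holds exactly when some such pair satisfies
$$\Gamma y(1)+\omega(1)\kappa^*\in-\operatorname{int}K.\tag{13}$$
An original variation with $\Gamma y(1)\in-\operatorname{int}K$ gives (13) with $\omega=0$.

Conversely, suppose that (13) holds. Theorem 2.1 gives an original variation $y'$ with $|y'(1)-y(1)|\le e^k\omega(1)$. By the choice of $\kappa^*$,
$$\omega(1)\kappa^*-\Gamma(y'-y)(1)\in K.$$
Subtracting this from (13) gives $\Gamma y'(1)\in-\operatorname{int}K$. The result follows from Theorem 3.1. □

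**Remark.** In Example 5.3, with $K=\mathbb R_+$, no parametrization of $F$ rejects $\bar x=0$ as a minimizer of $x_3(1)$. By Theorem 6.1, some parametrization of $\tilde F$ does.

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.

[2] M. Bivas and M. Minkov, Linearization and local controllability of nonautonomous differential inclusions, arXiv:2611.19997 (2026).

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[4] F. H. Clarke, Necessary conditions in dynamic optimization, *Mem. Amer. Math. Soc.* 173 (2005), no. 816.

[5] H. Frankowska, The maximum principle for an optimal solution to a differential inclusion with end points constraints, *SIAM J. Control Optim.* 25 (1987), 145–157.

[6] A. Fryszkowski and T. Rzeżuchowski, Continuous version of Filippov–Ważewski relaxation theorem, *J. Differential Equations* 94 (1991), 254–265.

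[7] A. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, *Trans. Amer. Math. Soc.* 349 (1997), 2871–2900.

[8] B. Kaskosz and S. Łojasiewicz, Jr., A maximum principle for generalized control systems, *Nonlinear Anal.* 9 (1985), 109–130.

[9] B. Kaskosz and S. Łojasiewicz, Jr., Lagrange-type extremal trajectories in differential inclusions, *Systems Control Lett.* 19 (1992), 241–247.

[10] S. Łojasiewicz, Jr., Invariance of extremals, in *Nonlinear Controllability and Optimal Control* (H. J. Sussmann, ed.), Dekker, 1990.

[11] R. T. Rockafellar, Equivalent subgradient versions of Hamiltonian and Euler–Lagrange equations in variational analysis, *SIAM J. Control Optim.* 34 (1996), 1300–1314.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[13] H. D. Tuan, On controllability and extremality in nonconvex differential inclusions, *J. Optim. Theory Appl.* 85 (1995), 435–472.

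[14] R. Vinter, *Optimal Control*, Birkhäuser, 2000.

[15] R. B. Vinter, The Hamiltonian inclusion for nonconvex velocity sets, *SIAM J. Control Optim.* 52 (2014), 1237–1250.

[16] J. Warga, An extension of the Kaskosz maximum principle, *Appl. Math. Optim.* 22 (1990), 61–74.

[17] J. Warga and Q. J. Zhu, The equivalence of extremals in different representations of unbounded control problems, *SIAM J. Control Optim.* 32 (1994), 1151–1169.

[18] Q. J. Zhu, Necessary optimality conditions for nonconvex differential inclusion with endpoint constraints, *J. Differential Equations* 124 (1996), 186–204.
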